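\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}

\title[Directional replicability by pairing studies]{Directional replicability: omitting the factor of two by pairing studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To claim that an effect has the same sign in at least $r$ of $n$ independent
studies, one usually doubles the smaller of two one-sided partial conjunction
$p$-values. Djordjilovi\'c, Sofer and Dreyfuss showed that for the Bonferroni
combination the doubling is not needed when $r>(n+1)/2$. We give a short proof
of their theorem, which arranges the studies in pairs and applies a union bound.
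The same idea extends the theorem to the Simes combination, and shows that for
the Bonferroni combination the doubling can be dropped exactly when $r\geq n/3+1$.
\end{abstract}

\maketitle

\section{Introduction}

A finding is more convincing when several independent studies support it and
agree on its direction. Partial conjunction tests \citep{benjamini2008} turn this
requirement into a formal claim; \cite{bogomolov2023} survey their use in
replicability analysis.

Suppose that $n$ studies provide independent estimators $T_i\sim N(\theta_i,1)$ of
the effects $\theta=(\theta_1,\ldots,\theta_n)\in\mathbb{R}^n$, of which $n^+$ are
positive and $n^-$ are negative. For $2\leq r\leq n$, directional replicability is
established by rejecting
\[
H_{r/n}:\ n^+<r \ \text{ and } \ n^-<r.
\]
Write $\Phi$ and $f$ for the standard normal distribution function and density.
Study $i$ has the right-sided $p$-value $p_i=1-\Phi(T_i)$ and the left-sided
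$p$-value $q_i=\Phi(T_i)$. We denote the $r$th smallest of each kind by $p_{(r)}$
and $q_{(r)}$, and put $m=n-r+1$ throughout.

\begin{definition}
The one-sided Bonferroni partial conjunction $p$-values are $p^+_{r/n}=m\,p_{(r)}$
and $p^-_{r/n}=m\,q_{(r)}$. Their minimum is denoted by $p_{r/n}$.
\end{definition}

The customary $p$-value for $H_{r/n}$ is $2p_{r/n}$, following \cite{owen2009}.
Theorem~1 of \cite{dsd2026} states that $p_{r/n}$ is itself valid when
$r>(n+1)/2$. Their proof searches for the least favourable $\theta$. It
differentiates the rejection probability, determines the signs of the derivatives
on one face of the null parameter space from results on the unimodality and the
mode of sums of Bernoulli variables \citep{samuels1965,wang1993}, and then
compares the rest of the null space with that face.

Our proof bounds the rejection probability directly at each null $\theta$, by
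reducing $n$ studies to two. The only analytic fact it needs is the
log-concavity of $\Phi$, which we verify in one line. The proof is given in the
next section and does not depend on anything that follows it.

\section{Pairing the studies when $r$ is large}

\begin{theorem}[\citealp{dsd2026}]\label{large}
Let $(n+1)/2<r\leq n$. If $\theta$ satisfies $H_{r/n}$, then
$\pr_\theta(p_{r/n}\leq\alpha)\leq\alpha$ for all $\alpha\in(0,1/2]$, and for all
$\alpha\in(0,1)$ when $r<n$.
\end{theorem}

\begin{proof}
Put $a=\alpha/m\leq 1/2$ and $t=\Phi^{-1}(1-a)\geq 0$. Then $p_{r/n}\leq\alpha$
means that at least $r$ estimators lie in $[t,\infty)$ or at least $r$ lie in
$(-\infty,-t]$.

Number the studies so that $\theta_1\leq\cdots\leq\theta_n$, and for
$i=1,\ldots,m$ pair study $i$ with study $j=n+1-i$. The pairs are disjoint because
$2m\leq n$, and $\theta_i\leq 0\leq\theta_j$ because fewer than $r$ effects have
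each sign. If $r$ estimators lie in the same tail, the other $m-1$ studies cannot
meet all $m$ pairs. Hence $p_{r/n}\leq\alpha$ implies at least one of the $m$
events
\[
E_i=[T_i\geq t,\ T_j\geq t]\cup[T_i\leq -t,\ T_j\leq -t],
\]
and it suffices to show that $\pr_\theta(E_i)\leq a$.

The function $\log\Phi$ is concave, since
$\Phi(x)/f(x)=\int_0^\infty e^{xs-s^2/2}\,{\rm d}s$ increases with $x$. So
$\Phi(x-t)/\Phi(x)$ is non-decreasing in $x$, and comparison with $x=0$ gives
\begin{equation}\label{tail}
\Phi(x-t)\leq 2a\,\Phi(x),\qquad x\leq 0.
\end{equation}
Let $u=\pr_\theta(T_i\geq 0)=\Phi(\theta_i)$ and
$v=\pr_\theta(T_j\leq 0)=\Phi(-\theta_j)$; both are at most $1/2$. By
\eqref{tail}, $\pr_\theta(T_i\geq t)\leq 2au$ and $\pr_\theta(T_j\leq -t)\leq 2av$.
Since $t\geq 0$, also $\pr_\theta(T_j\geq t)\leq 1-v$ and
$\pr_\theta(T_i\leq -t)\leq 1-u$. By independence,
\begin{equation}\label{pair}
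\pr_\theta(E_i)\leq 2au(1-v)+2av(1-u)=a\{1-(1-2u)(1-2v)\}\leq a. \qedhere
\end{equation}
\end{proof}

\begin{remark}
The range of levels in Theorem~\ref{large} contains the range $\alpha\in(0,1/2)$
treated by \cite{dsd2026}. Some restriction is unavoidable when $r=n$. In that
case, for $\theta=0$ and $\alpha>1/2$, the rejection probability is
$2\alpha^n-(2\alpha-1)^n=1-O\{(1-\alpha)^2\}$, which exceeds $\alpha$ when $\alpha$
is close to one.
\end{remark}

\begin{remark}\label{size}
The events $E_i$ are independent, so the proof gives the sharper bound
$1-(1-a)^m$. This is the exact size found by \cite{dsd2026}: it is approached when
$r-1$ effects tend to $\infty$ and the others are zero. Taking
$a=1-(1-\alpha)^{1/m}$ with $\alpha\leq 1/2$ recovers their version of the theorem
for the \v Sid\'ak correction.
\end{remark}

\section{Pairs and triples when $r$ is small}

For $r\leq(n+1)/2$, \cite{dsd2026} showed by example that a correction can be
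necessary, and that none is needed for $n=3$, $r=2$. For $n=20$ they left the
values $r=8,9,10$ undecided. Enlarging some of the pairs to triples settles every
case.

\begin{theorem}\label{small}
Let $2\leq r\leq(n+1)/2$, and put $z=n-2r+2$ and $M=\max\{m,2z\}$. Then
$M\min\{p_{(r)},q_{(r)}\}$ is a valid $p$-value for $H_{r/n}$ at all levels
$\alpha\in(0,1)$, and no smaller constant than $M$ has this property. In
particular, $p_{r/n}$ is valid if and only if $r\geq n/3+1$.
\end{theorem}

\begin{proof}
Put $a=\alpha/M\leq 1/2$ and $t=\Phi^{-1}(1-a)$, and order the effects as before.
Under $H_{r/n}$ we have $\theta_m\leq 0\leq\theta_r$, so the $z$ effects
$\theta_r,\ldots,\theta_m$ are zero. The other studies form $r-1$ pairs
$\{i,n+1-i\}$, $i<r$, with $\theta_i\leq 0\leq\theta_{n+1-i}$. Let
$k=\min\{z,r-1\}$, and add one of the studies $r,\ldots,m$ to each of $k$ pairs.
This leaves $r-1$ groups, of which $k$ are triples, and $z-k$ single studies.

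If $r$ estimators lie in the same tail, $[t,\infty)$ or $(-\infty,-t]$, then either
one of them comes from a single study or two of them come from the same group. A
single study falls in one of the tails with probability $2a$. The probability that
a group has two members in the same tail is at most $a$ for a pair, by
\eqref{pair}, and at most $2a$ for a triple, by Proposition~\ref{triple} in the
Supplementary material. The rejection probability is therefore at most
\[
2a(z-k)+a(r-1-k)+2ak=a\max\{z+r-1,\,2z\}=aM=\alpha.
\]

For optimality we use the two configurations considered by \cite{dsd2026}. Replace
$M$ by $M'\in(0,M)$, so that $a=\alpha/M'$, and take $\alpha$ small. If $r-1$
effects tend to $\infty$ and the rest are zero, the limiting rejection probability
is at least $1-(1-a)^m$. If $r-1$ effects tend to $\infty$, another $r-1$ tend to
$-\infty$ and the rest are zero, it is $1-(1-2a)^z$. As $\alpha\to 0$, the larger of
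these two expressions is asymptotic to $\alpha M/M'$, and so it eventually exceeds
$\alpha$. Finally, $M=m$ if and only if $3r\geq n+3$.
\end{proof}

For $n=20$, the factor of two can thus be omitted exactly when $r\geq 8$.

\section{Choosing $r$ from the data}

\cite{dsd2026} propose testing the hypotheses $H_{r/n}$ in increasing order of $r$,
each at level $\alpha\leq 1/2$, beginning with the first $r$ above $(n+1)/2$ and
stopping at the first non-rejection. By Theorems~\ref{large} and~\ref{small}, the
sequence can begin at $r=\lceil n/3\rceil+1$ instead. Let $l$ be the last value of
$r$ rejected, or zero if there is none. If $l>\max\{n^+,n^-\}$, the first true
hypothesis in the sequence was rejected, an event of probability at most $\alpha$.
Hence $l$ is a $1-\alpha$ lower confidence bound for $\max\{n^+,n^-\}$.

\section{Discussion}

Pairing is not tied to the Bonferroni method, because it replaces the $n$ studies
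by $m$ independent tests, each concerning two effects. \cite{dsd2026} asked whether
their theorem extends to the Simes and Fisher combining functions.
Proposition~\ref{simes} in the Supplementary material gives a positive answer for
the Simes method. Fisher's method also depends on $p$-values above $1/2$, where the
bound for a pair fails, and our argument does not cover it.

The bound $\pr_\theta(E_i)\leq a$ for a single pair is not new. It is the case
$n=r=2$ of Theorem~\ref{large}, and the case $r=n$ goes back to
\cite{sasabuchi1980} and \cite{berger1989}. After the sign of one estimator is
changed, it also expresses the validity of the two-group test for qualitative
interaction \citep{gail1985,russek1993}, for which \cite{miller2024} give a short
proof based on Anderson's lemma. Inequality~\eqref{tail} says that a one-sided
normal $p$-value remains valid conditionally on being at most $1/2$, once it is
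doubled. This property is used by \cite{zhao2019} and \cite{ellis2020}, and in
directional inference by \cite{heller2024}. The contribution of this note is the
reduction of the $r$ out of $n$ problem to pairs and triples, which we have not
seen in earlier work.

\appendix
\section{Supplementary material}

The first proposition is the case $n=3$, $r=2$, which appears as Proposition~1 in
\cite{dsd2026}. Their argument rules out stationary points with the help of a plot;
ours is a direct calculation.

\begin{proposition}\label{triple}
Let $\theta_1\leq\theta_2=0\leq\theta_3$, $t\geq 0$ and $a=\Phi(-t)$. The
probability that at least two of $T_1,T_2,T_3$ lie in $[t,\infty)$, or at least two
lie in $(-\infty,-t]$, is at most $2a$.
\end{proposition}

\begin{proof}
Write $x_i=\pr_\theta(T_i\geq t)$ and $y_i=\pr_\theta(T_i\leq -t)$. Conditioning on
whether $T_2\geq t$, the probability that at least two estimators lie in
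$[t,\infty)$ is
\begin{align*}
a(x_1+x_3-x_1x_3)+(1-a)x_1x_3&=a(x_1+x_3)+(1-2a)x_1x_3\\
&\leq(1-a)x_1+ax_3.
\end{align*}
In the same way, the probability for $(-\infty,-t]$ is at most $(1-a)y_3+ay_1$.
Since $\log\Phi$ is concave and $\theta_1\leq 0$,
\[
\frac{x_1}{1-y_1}=\frac{\Phi(\theta_1-t)}{\Phi(\theta_1+t)}
\leq\frac{\Phi(-t)}{\Phi(t)}=\frac{a}{1-a},
\]
that is, $(1-a)x_1+ay_1\leq a$. By symmetry, $(1-a)y_3+ax_3\leq a$. The two
probabilities therefore sum to at most $2a$.
\end{proof}

\begin{proposition}\label{simes}
Let $(n+1)/2<r\leq n$, and let
\[
S=\min_{1\leq k\leq m}\ \frac{m}{k}\min\{p_{(r-1+k)},\,q_{(r-1+k)}\}
\]
be the smaller of the two one-sided Simes partial conjunction $p$-values. If
$\theta$ satisfies $H_{r/n}$, then $\pr_\theta(S\leq\alpha)\leq\alpha$ for all
$\alpha\in(0,1/2]$.
\end{proposition}

\begin{proof}
Form the pairs $\{i,j\}$ as in the proof of Theorem~\ref{large}. Let $P_i$ equal
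$\min\{\max(p_i,p_j),\max(q_i,q_j)\}$ when this is at most $1/2$, and one
otherwise. For $a\leq 1/2$, the event $[P_i\leq a]$ is $E_i$. By \eqref{pair}, the
independent variables $P_1,\ldots,P_m$ are thus stochastically no smaller than the
uniform distribution on $(0,1)$.

If $p_{(r-1+k)}\leq k\alpha/m$, then at most $m-k$ right-sided $p$-values exceed
$k\alpha/m$, so at least $k$ pairs have $P_i\leq k\alpha/m$. The same is true on the
left side. Hence $S\leq\alpha$ implies that $P_{(k)}\leq k\alpha/m$ for some
$k\leq m$. \cite{simes1986} proved that this last event has probability $\alpha$ when
$P_1,\ldots,P_m$ are independent and uniform. Its indicator is non-increasing in
each $P_i$, so here its probability is at most $\alpha$.
\end{proof}

\end{document}
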